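# A square-root law for stable blind separation over Gaussian low-rank convolutive channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank convolutive channels can be identified from space × time data without assuming independent sources. We ask how much channel memory this takes in noise. Consider $I$ sensors, $I-n$ sources and channels with $L$ taps, each of fixed rank $P\ge2$ with Gaussian factors, where $I$ is large, $P<L\le I$ and $1\le n\le I/10$. The sources are stationary and Gaussian, with an unknown spectral matrix that is bounded above and below. At a fixed noise level, every estimator needs at least $\exp(cP^2I/(nL^2))/\mathrm{poly}(I)$ samples to reach inverse polynomial accuracy. Conversely, polynomially many samples suffice if $nL^2\ge CI\log^4I$, $L\ge C\log^3I$ and $n\ge P-1$. In this range, the memory required for stable separation is therefore $\sqrt{I/n}$ up to logarithmic factors. The convolutive and low-rank structures have to be used jointly: deconvolution without the rank constraint needs $\exp(cI/n)/\mathrm{poly}(I)$ samples on the same channels. The results concern record length, not running time.**

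***Index Terms*—blind deconvolution, block term decomposition, block-Toeplitz matrix, convolutive mixtures, random matrices, sample complexity.**

## I. Introduction

A convolutive mixture of $R$ sources, recorded by $I$ sensors, has the form

$$x_k=\sum_{l=0}^{L-1}M_l\,s_{k-l}+v_k\in\mathbb C^I,\qquad k=1,\dots,K, \tag{1}$$

where $s_k\in\mathbb C^R$ holds the sources and $v_k$ is noise. The columns $m_1(z),\dots,m_R(z)$ of $M(z)=\sum_lM_lz^l$ are the channels. We wish to find them from the record, up to order and scaling. We call $n=I-R$ the number of spare sensors.

Subspace methods for this problem were first developed for one source [2] and then for several [3], [4]. Without noise, and under rank conditions on the channel, they determine $M(z)$ up to a constant $R\times R$ factor. Sørensen, Van Eeghem and De Lathauwer [1] removed this factor by assuming low-rank channels. Their method first deconvolves and then computes a coupled tensor decomposition. In particular, they treated coherent channels with $P$ paths,

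$$m_r(z)=A_r\,b_r(z),\qquad A_r\in\mathbb C^{I\times P},\quad b_r\in\mathbb C^P[z],\quad \deg b_r<L, \tag{2}$$

and showed that the memory of the channel can take the place of a third diversity. Uniqueness needs little memory. For $P=2$ and $L=3$, Table II of [1] reaches $R=I-2$ for every array size listed. Counting parameters, as in [5], suggests no obstacle to $R=I-1$ in large arrays once $L\ge P+2$.

Uniqueness does not tell us how many sources can be separated from a noisy record of reasonable length. We answer this question, up to logarithmic factors, for channels (2) with Gaussian factors, fixed $P\ge2$, $P<L\le I$ and $1\le n\le I/10$.

Our first contribution is an obstruction. Only about $L\sqrt{nI}$ of the linear equations that the data impose on a channel are numerically usable. A channel (2) has at least $PI$ parameters. As a result, every estimator needs a record that is exponentially long in $P^2I/(nL^2)$, up to a polynomial factor.

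Our second and main contribution is the converse. Suppose that

$$nL^2\ge CI\log^4I,\qquad L\ge C\log^3I,\qquad n\ge P-1. \tag{3}$$

Then, with high probability, every rank-$P$ channel without deep fades that nearly satisfies the equations is near a true channel, with a polynomial Lipschitz constant. This statement is global, and it yields an estimator with polynomial record length.

Finally, the two structures cannot be used one after the other. Take two paths, $R=I-1$ and $L\approx C\sqrt I\log^2I$. The joint problem is then polynomially conditioned, whereas the deconvolution problem alone has condition number at least $e^{cI}$.

Noise guarantees for a bilinear channel model were obtained in [6] for a single source. Ill-conditioning that grows rapidly with the ratio of states to inputs or outputs is known for Gramians [7], [8] and in non-blind system identification [9], [10]. Instability of algebraic reductions in tensor decomposition was shown in [11]. We know of no earlier result that locates the stability threshold of a low-rank convolutive mixture. Our converse borrows the division into sparse and spread vectors from random matrix theory [12], and the trace bound on the rank from [13].

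Section II collects the prerequisites. Section III counts the usable equations. Section IV proves the stability theorem. Section V derives the bounds on the record length, and Section VI concludes.

*Notation:* $\mathbb T$ is the unit circle. The symbol $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the spectral norm of a constant matrix. For a function on $\mathbb T$, $\|\cdot\|$ is the root mean square of its Frobenius norm. The space of $I$-vector polynomials of degree less than $L$ is $\mathcal P$. We identify $h\in\mathcal P$ with its $I\times L$ coefficient matrix, which defines its rank. The orthogonal projector onto $\mathrm{range}(M(z))^\perp$ is $\Pi(z)$. A Gaussian matrix has independent standard circular complex entries.

The positive constants $c,C$ may change from line to line and depend only on $P$, unless stated otherwise. We write $O^*(x)$ for a quantity of norm at most $I^Cx$. With high probability (w.h.p.) means with probability tending to one as $I\to\infty$, uniformly in $n$ and $L$.

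## II. Probabilistic Prerequisites

### A. Channel model

Except in Section III-A, we assume that

$$P\ge2\text{ is fixed},\qquad P<L\le I,\qquad 1\le n\le I/10, \tag{4}$$

and that $I$ is large. The matrices $A_r$ and the $P\times L$ coefficient matrices $B_r$ of the $b_r$ are independent and Gaussian. We write $A=[A_1,\dots,A_R]$, $A_{\mathcal S}=[A_r]_{r\in\mathcal S}$ and $B=(B_r)_r$.

Let $\mu=\lceil\sqrt{I/n}\,\rceil$ and $N=\mu L$. The *sample points* are $z_a=e^{2\pi ia/N}$, $a\in\mathbb Z/N$. They split into $\mu$ rotated copies of the $L$th roots of unity, which we call *grids*. Within a grid, the vectors $b_r(z_a)/\sqrt L$ are independent and Gaussian.

### B. Gaussian matrices

We use three standard facts.

*1) Smallest singular value:* A Gaussian matrix with $I$ rows and at most $I$ columns satisfies $\Pr(\sigma_{\min}\le t)\le It^2$ [14]. If it has at least $0.45I$ rows and at most $0.1I$ columns, then $\sigma_{\min}\ge c\sqrt I$ except with probability $e^{-cI}$ [15].

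*2) Wishart matrices:* Let $\Omega=Y^HY$ with $Y$ Gaussian of size $p\times k$, $p\ge k$. Let $G$ be a fixed $j\times k$ matrix of rank $j$. Then $(G\Omega^{-1}G^H)^{-1}$ is Wishart with $p-k+j$ degrees of freedom and covariance $(GG^H)^{-1}$. This is the complex form of [16, Theorem 3.2.11].

*3) Polynomials:* A fixed nonzero polynomial $f$ of degree $k$ in Gaussian variables satisfies $\Pr(|f|\le t)\le C_f\,t^{1/k}$ [17].

### C. Typical channels

**Lemma II.1.** *There is $q=q(P)\ge1$ such that, with $Q=I^q$, the following hold w.h.p.*

*(a) $\|A\|\le Q$. On $\mathbb T$, $|b_r(z)|\le Q$, every entry of $b_r(z)$ has modulus at least $1/Q$, and the singular values of $M(z)$ lie in $[1/Q,Q]$.*

*(b) $\sigma_{\min}(A_{\mathcal S})\ge1/Q$ whenever $P|\mathcal S|\le2I/3$.*

*(c) For every $r$ and any $P$ points of a grid, $[b_r(z_a)]_a$ has an inverse of norm at most $Q$.*

*(d) For $r\ne r'$, any $P+2$ points of a grid and all $T\in\mathbb C^{P\times P}$,*
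$$\|T\|\le Q\max_a\mathrm{dist}\big(Tb_r(z_a),\,\mathbb Cb_{r'}(z_a)\big).$$

*(e) If $n\ge P-1$, then $\mathrm{dist}(A_r\beta,\mathbb Cm_r)\le Q\|\Pi A_r\beta\|$ for every $r$ and every $P$-vector polynomial $\beta$ of degree less than $L$.*

*Proof:* (a) Gaussian tails bound all entries, and their derivatives on $\mathbb T$, by $I^C$. At a fixed $z$, an entry of $b_r(z)$ has modulus below $t$ with probability at most $t^2$. A net of $I^C/t$ points extends this to $\mathbb T$ with failure probability $I^Ct$. Given $B$, the matrix $M(z)$ is Gaussian with rescaled columns, so the same argument applies through Fact 1. If $n\ge P-1$, it also gives

$$\sigma_{\min}\big([A_r,\ m_j(z):j\ne r]\big)\ge I^{-C}\qquad\text{for all } r \text{ and } z\in\mathbb T. \tag{5}$$

(b) On the event $\|A\|\le I$, use a $(t/I)$-net of the unit sphere. The failure probability at level $t$ is at most $2^R(3I/t)^{4I/3}(2t)^{2I}$. Take $t=I^{-3}$.

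(c), (d) The linear map $T\mapsto(Tb_r(z_a)\wedge b_{r'}(z_a))_a$ is injective for some values of the vectors. Indeed, let both families begin with the $P$ unit vectors and the all-ones vector, which forces $T$ to be scalar. Let their last members be nonparallel, which forces $T=0$. Hence some maximal minor is a nonzero polynomial that depends only on $P$. The same is true of the determinant in (c). Apply Fact 3 and a union bound over the $I^C$ choices of sources and points.

(e) Put $\epsilon=\|\Pi A_r\beta\|$, and let $f_1,\dots,f_P$ be the entries of $b_r$. By (5), $\mathrm{dist}(\beta(z),\mathbb Cb_r(z))=O^*(|\Pi(z)A_r\beta(z)|)$. Thus the polynomials $u_p=f_1\beta_p-f_p\beta_1$ are $O^*(\epsilon)$.

Let $\zeta$ range over the zeros of $f_1$ in the unit disc, which are almost surely simple. The subset of the disc where $|f_1|\le t$ has expected area at most $\pi t^2$. Letting $t\to0$ and using Fatou's lemma gives $\mathbb E\sum_\zeta|f_1'(\zeta)|^{-2}\le1$. (A similar area argument appears in [18].) Given $f_1$, each $f_2(\zeta)$ is Gaussian with variance at least one. So w.h.p. all $|f_1'(\zeta)|$ and $|f_2(\zeta)|$ exceed $I^{-C}$, for all $r$.

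The residue of $\beta_1/f_1$ at $\zeta$ is therefore $c_\zeta=-u_2(\zeta)/(f_2(\zeta)f_1'(\zeta))=O^*(\epsilon)$. Reversing the polynomials treats the zeros outside the disc. For some $\lambda\in\mathbb C$ we obtain

$$\beta_1=\lambda f_1+\sum_{|\zeta|<1}c_\zeta\frac{f_1(z)}{z-\zeta}+\sum_{|\zeta|>1}c_\zeta\frac{zf_1(z)}{1-z/\zeta},\qquad c_\zeta=O^*(\epsilon).$$

Each quotient has norm at most $L\|f_1\|$, so $\beta_1=\lambda f_1+O^*(\epsilon)$. Since $|f_1|\ge I^{-C}$ on $\mathbb T$, the bounds on $u_p$ give $\beta=\lambda b_r+O^*(\epsilon)$. ∎

By (c), the smallest singular value of each $B_r$ is at least $1/(Q\sqrt L)$.

## III. The Number of Usable Equations

Every channel satisfies $\Pi(z)m_r(z)=0$. Section III-A shows that, beyond about $L\sqrt{nI}$ of these equations, the remaining ones become exponentially weak. Section III-B explains why that number can be reached: the $n$-dimensional noise subspace changes substantially over a frequency interval of length about $\sqrt{n/I}/L$.

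### A. Most equations are exponentially weak

In this subsection the $A_r$ are arbitrary fixed matrices, with any numbers of columns. The $B_r$ are independent and Gaussian, and $M(1)$ is assumed to have full column rank almost surely. Constants are absolute. Fix $d\ge8nL$ and set

$$\delta=\frac{d}{400RL^2},\qquad k_0=\Big\lfloor\frac d{8n}\Big\rfloor\ge\frac d{16n}.$$

*Step 1: Replace the projector by a meromorphic function.* Let $U$ be an independent Haar unitary matrix. Split $U^HM$ into its first $R$ rows $F$ and its last $n$ rows $G$. For $h\in\mathcal P$, split $U^Hh$ into $h_1,h_2$ in the same way, and put

$$f=h_2-GF^{-1}h_1=\Psi h,\qquad \Psi=[-GF^{-1},\ I_n]\,U^H.$$

Since $U^H(h-MF^{-1}h_1)=(0,f)$, we have $\|\Pi h\|\le\|f\|$.

At each $z$ the range of $U^HM(z)$ is uniformly distributed. Hence $GF^{-1}$ has the law that it would have for Gaussian $F$ and $G$, and Fact 1 gives $\mathbb E\|\Psi(z)\|\le CI$. With probability at least $0.995$, the averages of $\|\Psi\|$ over the two circles $|z|=e^{\pm\delta}$ are at most $CI$.

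*Step 2: Remove the poles near $\mathbb T$.* Let $w(t)=\sum_{l<L}e^{2lt}$. For $|z|=e^t$, the law of $M(z)/\sqrt{w(t)}$ does not depend on $z$. By Jensen's formula, as in [19], the expected number of zeros of $\det F$ in $|z|\le e^t$ is $\frac R2(\log w)'(t)$. Moreover, $(\log w)''$ is four times the variance of a distribution on $\{0,\dots,L-1\}$, so it is at most $L^2$.

The number $\nu$ of zeros in the annulus $e^{-\delta}\le|z|\le e^\delta$ therefore has mean at most $RL^2\delta=d/400$. With probability at least $0.995$ we have $\nu<d/2$. By the Smith form of $F$, requiring $F^{-1}h_1$ to be holomorphic on this annulus imposes at most $\nu$ linear conditions on $h$.

*Step 3: Remove the central Laurent coefficients.* Require in addition that the Laurent coefficients $f_k$ vanish for $-k_0<k<L-1+k_0$. These are at most $n(L+2k_0)<d/2$ conditions. Cauchy's estimate on the two boundary circles gives

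$$|f_{-k}|,\ |f_{L-1+k}|\le CI\sqrt L\,e^{-\delta k}\|h\|,\qquad k\ge k_0.$$

Summing the squares and using $1/\delta\le50RL$ yields $\|f\|\le CI^2Le^{-\delta k_0}\|h\|$.

This proves the following proposition for $d\ge8nL$. For smaller $d$ and $n\le R$, the exponent in (6) is bounded, and we may take $\mathcal K=\mathcal P$.

**Proposition III.1.** *Under the assumptions of this subsection, let $1\le n\le R$ and $d\ge1$. With probability at least $0.99$ there is a subspace $\mathcal K\subset\mathcal P$ of codimension less than $d$ such that*

$$\|\Pi h\|\le CI^2L\,\exp\Big(-\frac{c\,d^2}{nRL^2}\Big)\|h\|\qquad\text{for all }h\in\mathcal K. \tag{6}$$

Since the $A_r$ are arbitrary, the proposition also covers the oversampled and the widely separated arrays of [1] when their taps are Gaussian. There $A_r$ is a Kronecker product or is block diagonal.

### B. Overlap between noise subspaces

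We return to the model of Section II-A.

**Lemma III.2.** *W.h.p., any two sample points whose indices have cyclic distance $j\ge1$ satisfy*

$$\|\Pi(z_a)\Pi(z_{a'})\|_F^2\le C\log I\,\Big(\frac{n^2}I+\frac n{j^2}\Big). \tag{7}$$

*Proof:* We have $b_r(z_{a'})=\varrho\,b_r(z_a)+\sqrt{1-|\varrho|^2}\,\beta_r$, where $\beta_r$ is an independent copy of $b_r(z_a)$. Here $\varrho$ is a value of the normalized Dirichlet kernel, and $1-|\varrho|^2\ge c\min(1,j^2/\mu^2)$. With probability at least $3/4$, the sine of the angle between $b_r(z_a)$ and $b_r(z_{a'})$ is therefore at least $\vartheta=c\min(1,j/\mu)$. Except with probability $e^{-cI}$, this holds for at least $R'=\lceil R/2\rceil$ sources. Condition on such a $B$.

After rescaling their columns, $M(z_a)$ and $M(z_{a'})$ become Gaussian matrices $X$ and $Y=XD'+\Xi D$. Here $\Xi$ is Gaussian and independent of $X$, the matrices $D,D'$ are diagonal, and $D$ holds the sines. Let $V$ and $W$ be orthonormal bases of $\mathrm{range}(X)$ and its complement. Put $Y_1=V^HY$. Then $W^HY=GD$, where $G=W^H\Xi$ is Gaussian and independent of $Y_1$.

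In the basis $[V,W]$, the kernel of $Y^H$ consists of the vectors $(-Y_1^{-H}DG^Hy,\ y)$. The left side of (7) therefore equals

$$\mathrm{tr}\big(I_n+GD(Y_1^HY_1)^{-1}DG^H\big)^{-1}. \tag{8}$$

Let $\tilde G$ be an independent copy of $G$, and put $\Omega=Y_1^HY_1+D\tilde G^H\tilde GD$. This matrix has the law of $Y^HY$, is independent of $G$, and dominates $Y_1^HY_1$. So (8) is at most $\mathrm{tr}(GD\Omega^{-1}DG^H)^{-1}$.

By unitary invariance of $G$, the conditional law of this trace depends only on the eigenvalues of $D\Omega^{-1}D$, and it decreases stochastically as they increase. By interlacing, the largest $R'$ of them dominate the eigenvalues of $\vartheta^2\Omega_1^{-1}$, where $\Omega_1^{-1}$ is the principal submatrix of $\Omega^{-1}$ on the $R'$ selected sources. By Fact 2, $\Omega_1$ is Wishart with $n+R'$ degrees of freedom.

A second use of Fact 2 shows that (8) is stochastically at most

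$$\vartheta^{-2}\,\|Z\|_F^2\,/\,\sigma_{\min}(G_1)^2,$$

with $Z$ and $G_1$ Gaussian of sizes $2n\times n$ and $R'\times n$. This is at most $C\vartheta^{-2}n^2\log I/I$, except with probability $I^{-5}$. Finally, $\mu^2\le4I/n$, and there are at most $4I^3$ pairs of points. ∎

## IV. Joint Use of the Convolutive and Low-Rank Structures

If $\Pi h$ is small, then $h(z)\approx M(z)g(z)$ for some function $g$. Section IV-A shows that, when $h$ has low rank, $g(z)$ must be nearly sparse at many frequencies. Section IV-B deduces that $h$ is close to a single channel.

We assume (3) and put

$$N_0=P(P+2),\qquad c_0=\frac1{2PN_0},\qquad \tau=I^{-t},\qquad \theta=\Big(\frac{\tau}{12Q^6}\Big)^2.$$

The constant $t=t(P)$ is fixed in Section IV-B. The exponents hidden in $O^*$ never depend on $t$. The constant in (3) is chosen after $t$.

### A. Low rank leads to sparse coefficients

Consider vectors $g_a\in\mathbb C^R$ with $|g_a|\le Q^2$, one for each sample point. Call the point $a$ *dense* if $|g_{ra}|\ge\tau$ for at least $c_0I$ sources $r$. Call the family dense if at least half of the points are dense. Define

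$$\gamma_a=Q^{-3}\big(g_{ra}b_r(z_a)\big)_{r=1}^R\in\mathbb C^{RP}. \tag{9}$$

By Lemma II.1(a), $|\gamma_a|\le1$.

**Lemma IV.1.** *W.h.p. the following holds for every dense family. No subspace of dimension at most $c_0L/100$ is within distance $\theta$ of three quarters of the $\gamma_a$.*

*Proof:* Suppose that such a subspace exists. We may take its dimension to be $\kappa=\lfloor c_0L/100\rfloor$. Some grid contains at least $L/4$ points that are both dense and close to the subspace. At these points, $\gamma_a$ is within $\theta$ of $Uy_a$, where $U$ is an orthonormal basis and $|y_a|\le1$.

Let $u_{r1},u_{r2}$ be the first two rows of the $r$th block of $U$. Round these rows and the $y_a$ to a $\theta$-net of the unit ball of $\mathbb C^\kappa$. Then $u_{rp}y_a$ is within $3\theta$ of the corresponding entry of $\gamma_a$. Let $\phi_{ra}$ be the ratio of the second to the first entry of $b_r(z_a)$. Whenever $|g_{ra}|\ge\tau$, Lemma II.1(a) gives

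$$\Big|\phi_{ra}-\frac{u_{r2}y_a}{u_{r1}y_a}\Big|\le\frac{12Q^6\theta}{\tau}=\sqrt\theta.$$

This happens for at least $c_0IL/4$ pairs $(r,a)$. Within a grid, the $\phi_{ra}$ are independent and have density at most $1/\pi$. For fixed net points and a fixed set of pairs, the probability is thus at most $\theta^{c_0IL/4}$.

The number of choices of grid, pairs and net points is at most $\mu2^{IL}(3/\theta)^{2\kappa(2R+L)}$. Since $2R+L\le3I$, the total probability is at most $\mu2^{IL}\theta^{c_0IL/8}$, which tends to zero. ∎

**Lemma IV.2.** *W.h.p., for every dense family, the linear map*
$$\mathcal L:\ X\in\mathbb C^{I\times RP}\ \mapsto\ \big(\Pi(z_a)X\gamma_a\big)_a$$
*has at least $25PI$ singular values that are at least $\theta/3$.*

*Proof:* Let $J=\lceil\log_2(1/\theta)\rceil=O(\log I)$ and $\kappa=\lceil C_1J\log I\rceil$, with $C_1$ large. By (3), we have $J\kappa\le c_0L/100$ and $nN\ge L\sqrt{nI}\ge\kappa I$.

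For $0\le j\le J$, consider the statement that some subspace of dimension at most $j\kappa$ is within $2^{-j}$ of at least $(1-j/(4J))N$ of the $\gamma_a$. It is true for $j=0$. By Lemma IV.1 it is false for $j=J$. Choose $j$ such that it is true for $j$ and false for $j+1$. Let $\Gamma$ be a subspace that witnesses it for $j$, and let $\mathcal A_0$ be the set of close points.

Project the $\gamma_a$, $a\in\mathcal A_0$, onto $\Gamma^\perp$. The sum of their outer products has trace at most $4^{-j}N$. Enlarge $\Gamma$ by the $\kappa$ leading eigenvectors of this sum, and let $T$ project onto the complement of the enlarged space. Put $y_a=2^jT\gamma_a$. Since the statement fails for $j+1$, there is $\mathcal A\subset\mathcal A_0$ with

$$|\mathcal A|\ge\frac N{4J},\qquad \tfrac12\le|y_a|\le1\quad(a\in\mathcal A),\qquad \Big\|\sum_{a\in\mathcal A}y_ay_a^H\Big\|\le\frac N\kappa. \tag{10}$$

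Let $W_a$ be an orthonormal basis of the range of $\Pi(z_a)$. The map $X\mapsto(W_a^HXy_a)_{a\in\mathcal A}$ has a Gram matrix $H$ of order $n|\mathcal A|$, with blocks $(y_{a'}^Hy_a)W_a^HW_{a'}$. By (7) and (10),

$$\mathrm{tr}\,H\ge\frac{n|\mathcal A|}4,\qquad \|H\|_F^2\le C\log I\,\Big(n|\mathcal A|+\frac{n^2}I\,|\mathcal A|\,\frac N\kappa\Big)\le 2C\log I\;\frac{n^2N|\mathcal A|}{\kappa I}.$$

The eigenvalues of $H$ that are at least $1/8$ sum to at least $n|\mathcal A|/8$. By the Cauchy–Schwarz inequality, their number is at least

$$\frac{(n|\mathcal A|/8)^2}{\|H\|_F^2}\ge\frac{c\,\kappa I}{J\log I}\ge25PI.$$

The map just considered is obtained by substituting $2^jXT$ into $\mathcal L$ and discarding some outputs. Since $2^{-j}\ge\theta$, the claim follows. ∎

The coefficients $g$ depend on $A$, so a small-ball estimate cannot be applied to $A$ directly. We therefore hold back a small independent part of it. Write

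$$A=A^0+\xi A^1,$$

where $A^0/\sqrt{1-\xi^2}$ and $A^1$ are independent Gaussian matrices. Accordingly, $M=M^0+\xi M^1$. Let $\Pi^0$ be the noise projector of $M^0$. The preceding lemmas apply to all three channels, up to a factor of two in the bounds of Lemma II.1.

The set of $h\in\mathcal P$ with rank at most $2P$ and $\|h\|\le1$ has a $\xi^2$-net with at most $(C/\xi^2)^{4P(I+L)}\le\xi^{-24PI}$ elements. With a net point $\tilde h$ associate the family

$$g_a=M^0(z_a)^\dagger\tilde h(z_a).$$

It satisfies $|g_a|\le Q^2$ and does not depend on $A^1$.

Suppose that $h$ lies in this set and that $\|\Pi h\|\le\xi^3$. The function $\Pi h$ has Lipschitz constant $O^*(1)$ on $\mathbb T$, so it is $O^*(\xi^2)$ at every point. For the nearest net point we get

$$\tilde h=M^0(M^\dagger h)+\xi M^1(M^\dagger h)+O^*(\xi^2).$$

Applying $(M^0)^\dagger$ shows that $g_a=(M^\dagger h)(z_a)+O^*(\xi)$. Applying $\Pi^0$ then gives

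$$\Pi^0(z_a)A^1\gamma_a=Q^{-3}\xi^{-1}\Pi^0(z_a)\tilde h(z_a)+O^*(\xi)\qquad\text{for all }a. \tag{11}$$

Thus $\mathcal L(A^1)$, formed with $\Pi^0$, lies in a ball of radius $I^{C_2}\xi$ whose centre is determined by $A^0$, $B$ and $\tilde h$. Choose $\xi=(\theta/(3I^{C_2}))^2$. If the family of $\tilde h$ is dense, Lemma IV.2 bounds the conditional probability of this event by

$$(3I^{C_2}\xi/\theta)^{50PI}=\xi^{25PI}.$$

A union bound shows that w.h.p. (11) holds for no net point with a dense family.

The family attached to $h$ is therefore not dense, and some grid contains at least $L/2\ge N_0$ points that are not dense. Choose $N_0$ of them, and let $\mathcal S$ contain the sources with $|g_{ra}|\ge\tau$ at one of these points. Since $h(z_a)=M(z_a)g_a+O^*(\xi)$, we have proved the following.

**Proposition IV.3.** *W.h.p., for every $h\in\mathcal P$ with rank at most $2P$, $\|h\|\le1$ and $\|\Pi h\|\le\xi^3$, there are $N_0$ points of one grid and a set $\mathcal S$ with $P|\mathcal S|\le I/2$ such that, at these points,*

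$$h(z_a)=\sum_{r\in\mathcal S}g_{ra}A_rb_r(z_a)+O^*(\tau),\qquad g_{ra}=O^*(1). \tag{12}$$

### B. Sparse coefficients lead to a single source

Let $h$ have rank at most $P$ and norm one, and suppose that $|h(z)|\ge Q^{-2}$ on $\mathbb T$. Assume that $\|\Pi h\|\le\xi^3$. We take $t$ so large that each of the finitely many terms $O^*(\tau)$ below is negligible against the inverse powers of $I$ with which it is compared.

*Step 1: Find a dominant source.* Write $h=A'\beta(z)$, where $A'$ has $P$ orthonormal columns. Take $\mathcal S$ and the points from Proposition IV.3. Let $T=A_{\mathcal S}^\dagger A'$, with $P\times P$ blocks $T_r$. By (12) and Lemma II.1(b),

$$T_r\beta(z_a)=g_{ra}b_r(z_a)+O^*(\tau),\qquad r\in\mathcal S. \tag{13}$$

Since $|h(z_a)|\ge Q^{-2}$, we have $|T\beta(z_a)|\ge I^{-C}$.

Choose a basis of maximal volume among the rows of $T$. It has at most $P$ members, and every row is a combination of them with coefficients of modulus at most one. At each of the $P(P+2)$ points, one of these rows therefore gives an entry of modulus at least $I^{-C}$. The same row does so at $P+2$ points. If it belongs to source $r_0$, then $|g_{r_0a}|\ge I^{-C}$ at these points.

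*Step 2: Exclude the other sources.* Use (13) for $r_0$ at $P$ of these points. By Lemma II.1(c), both $T_{r_0}$ and $[\beta(z_a)]_a$ have inverses $O^*(1)$. For $r\ne r_0$, equation (13) now shows that $T_rT_{r_0}^{-1}b_{r_0}(z_a)$ is within $O^*(\tau)$ of $\mathbb Cb_r(z_a)$ at $P+2$ points. Lemma II.1(d) gives $T_r=O^*(\tau)$.

Substituting in (12), we obtain $A'=A_{r_0}T_{r_0}+O^*(\tau)$. Lemma II.1(e) then yields

$$\rho:=\mathrm{dist}(h,\mathbb Cm_{r_0})=O^*(\tau).$$

*Step 3: Obtain a Lipschitz bound.* Suppose that $\rho>0$, and write $h=\lambda m_{r_0}+\rho e$, with $\|e\|=1$ and $e\perp m_{r_0}$. Then $e$ has rank at most $2P$. We claim that $\|\Pi e\|>\xi^3$.

The matrix $B'=\lambda^{-1}A_{r_0}^\dagger h=B_{r_0}+O^*(\tau)$ has rank $P$, so its rows span the row space of $h$. Let $\Theta$ project onto $\mathrm{range}(A_{r_0})^\perp$. Then $\Theta e=\Theta h/\rho=EB'$, where $E=\Theta e\,B'^\dagger=O^*(1)$. Hence

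$$\Theta e=Eb_{r_0}+O^*(\tau). \tag{14}$$

If the claim fails, Proposition IV.3 applies to $e$. Add $r_0$ to the resulting set $\mathcal S$. For $r\ne r_0$, the $r$th block row $\Lambda_r$ of $A_{\mathcal S}^\dagger$ annihilates $A_{r_0}$. Equations (12) and (14) therefore give

$$\Lambda_rEb_{r_0}(z_a)=g_{ra}b_r(z_a)+O^*(\tau).$$

By Lemma II.1(d), $\Lambda_rE=O^*(\tau)$, and so $g_{ra}=O^*(\tau)$ for all $r\ne r_0$. It follows that $\Theta e(z_a)=O^*(\tau)$, and Lemma II.1(c) gives $E=O^*(\tau)$. Thus $e=A_{r_0}A_{r_0}^\dagger e+O^*(\tau)$. Lemma II.1(e) now gives $\mathrm{dist}(e,\mathbb Cm_{r_0})=O^*(\tau)$. This is a contradiction, since that distance is one.

We conclude that $\rho\le\xi^{-3}\|\Pi h\|$. If instead $\|\Pi h\|>\xi^3$, this bound holds trivially for any source. Since $\xi^{-3}\le I^C$, we have proved the stability theorem.

**Theorem IV.4.** *Consider the Gaussian model of Section II-A, and assume (3) and (4) with $C=C(P)$ sufficiently large. W.h.p., every $h\in\mathcal P$ of rank at most $P$ with $\min_{\mathbb T}|h(z)|\ge Q^{-2}\|h\|$ satisfies*

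$$\min_r\ \mathrm{dist}(h,\mathbb Cm_r)\le I^{C}\,\|\Pi h\|. \tag{15}$$

By Lemma II.1(a), the true channels satisfy the condition on $\min_{\mathbb T}|h(z)|$.

## V. Applications in Array Processing

### A. Data model

In (1), let the noise be white, circular and Gaussian with known variance $\sigma^2>0$, and independent of the sources. Let the sources form a centred stationary circular Gaussian process whose spectral matrix $S(z)$ has all its eigenvalues in $[1/4,4]$. We call such an $S$ *admissible*. It is unknown, and it need not be diagonal.

The error of an estimate $\hat M$ is

$$\mathrm{err}(\hat M,M)=\min_\pi\max_r\ \sin\angle(\hat m_{\pi(r)},m_r),$$

where $\pi$ ranges over the permutations. This error satisfies the triangle inequality.

An estimator *succeeds at $M$* if, for every admissible $S$, its error is at most $\eta$ with probability at least $0.9$. Let $K^*(\eta)$ be the least record length for which some estimator succeeds on a set of channels of probability at least $0.9$.

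### B. Short memory requires long records

Let $M_-=[m_2,\dots,m_R]$, with noise projector $\Pi_-$. Apply Proposition III.1 to $M_-$ with $d=PI$. The space $\{\Delta b_1:\Delta\in\mathbb C^{I\times P}\}$ has dimension $PI$, so it meets $\mathcal K$ nontrivially.

Choose $\Delta$, as a measurable function of $M_-$ and $b_1$, to minimize $\|\Pi_-\Delta b_1\|$ subject to $\|\Delta\|_F=Q^{-3}$. Put $h=\Delta b_1$. With probability at least $0.98$,

$$\|\Pi_-h\|^2\le I^C\exp\Big(-\frac{cP^2I}{nL^2}\Big), \tag{16}$$

where $c$ is absolute.

Let $M'$ be obtained from $M$ by replacing $A_1$ with $A_1+\Delta$. Since $\Delta$ is independent of $A_1$, the laws of $M$ and $M'$ differ by at most $Q^{-3}$ in total variation. Independence also gives $\mathrm{dist}_F(\Delta,\mathbb CA_1)\ge\|\Delta\|_F/2$ w.h.p. By Lemma II.1, $m_1+h$ is then at distance at least $I^{-C}$ from every line $\mathbb Cm_r$. Hence $\mathrm{err}(M,M')>2\eta_0$ for some $\eta_0=I^{-C}$.

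Drive $M'$ by white sources $s'$. Drive $M$ by the filtered sources $s=Ts'$, where

$$T(z)=I_R+\begin{bmatrix}0\\ M_-(z)^\dagger h(z)\end{bmatrix}[1,0,\dots,0].$$

The second term has norm at most $1/Q$, so the spectrum $TT^H$ is admissible. The matrix $M'-MT$ has first column $\Pi_-h$ and is otherwise zero. Conditioning on $s'$ and using convexity, we see that the Kullback–Leibler divergence between the laws of the two records is at most

$$K\|\Pi_-h\|^2/\sigma^2. \tag{17}$$

Suppose that an estimator succeeds with accuracy $\eta_0$ on a set of probability $0.9$. With positive probability, both $M$ and $M'$ lie in this set and all the bounds above hold. The two records then have total variation distance at least $0.8$. By Pinsker's inequality, (17) is at least one. Together with (16), this bounds $K$ from below.

### C. Long memory allows polynomial records

We first estimate the noise projector. The construction assumes no smoothness of $S$.

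**Lemma V.1.** *Suppose that the singular values of $M(z)$ lie in $[1/Q,Q]$ on $\mathbb T$, and that $S$ is admissible. For $0<\eta<1$ and $K\ge I^C(1+\sigma^2)^2\eta^{-2}\log^2(2/\eta)$, there is an estimator $\hat\Pi$ such that $\sup_{\mathbb T}\|\hat\Pi(z)-\Pi(z)\|\le\eta$ with probability at least $0.9$.*

*Proof:* Put $j=\lceil CQ^4\log(I/\eta)\rceil$, $D=jL$ and $\epsilon=(1-Q^{-4})^j$. Let $\Phi=MSM^H$, and let $[\cdot]_k$ denote truncation of a Fourier series to degree $k$. Estimate $[\Phi]_{4D}$ by $\hat\Phi$, using the unbiased sample covariances and subtracting $\sigma^2$ times the identity. By the Gaussian fourth moment formula, $e=\|\hat\Phi-[\Phi]_{4D}\|$ satisfies

$$\mathbb Ee^2\le CDI^2(4Q^2+\sigma^2)^2/K. \tag{18}$$

Consider the Hermitian trigonometric polynomials $W$ of degree at most $D$ that satisfy $0\preceq W\preceq I_I$ and $\mathrm{tr}\,W\ge n$ on $\mathbb T$. Let $\hat\Pi$ minimize $\|[W\hat\Phi]_{3D}\|$ among them. The choice $W=(I_I-MM^H/Q^2)^j$ is feasible, and it has $W\Phi=O^*(\epsilon)$. Therefore $[\hat\Pi\Phi]_{3D}=O^*(e+\epsilon)$.

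Let $Z=Q^{-2}\sum_{i<j}(I_R-M^HM/Q^2)^iM^H$. On $\mathbb T$ we have $\|Z(z)\|\le Q$ and $\|Z(z)M(z)-I_R\|\le\epsilon$. The polynomial $\hat\Pi MZ$ has degree at most $3D$, so

$$\big(\tfrac14-4\epsilon\big)\|\hat\Pi M\|^2\le\mathrm{Re}\,\langle\hat\Pi\Phi,\hat\Pi MZ\rangle\le Q\,\|[\hat\Pi\Phi]_{3D}\|\,\|\hat\Pi M\|.$$

Thus $\hat\Pi M=O^*(e+\epsilon)$. This polynomial has at most $3D$ coefficients. Consequently $\hat\Pi(I_I-\Pi)=O^*(\eta')$ at every point, where $\eta'=\sqrt D(e+\epsilon)$.

It follows that $\hat\Pi=\Pi\hat\Pi\Pi+O^*(\eta')$. The matrix $\Pi-\Pi\hat\Pi\Pi$ is positive semidefinite, and its trace is $O^*(\eta')$ because $\mathrm{tr}\,\hat\Pi\ge n$. Hence $\hat\Pi-\Pi=O^*(\eta')$ on $\mathbb T$. Markov's inequality and (18) complete the proof. ∎

Now let $\hat M$ minimize $\max_r\|\hat\Pi\hat m_r\|$ over all channels that have unit-norm columns of rank at most $P$ and satisfy $\sigma_{\min}(\hat M(z))\ge Q^{-2}$ on $\mathbb T$. The true channel, with normalized columns, is feasible w.h.p.

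If $\hat\Pi$ has accuracy $\eta_1$, then $\|\Pi\hat m_r\|\le2\eta_1$ for every $r$. By Theorem IV.4, each $\hat m_r$ is within $I^C\eta_1$ of a line $\mathbb Cm_{r'}$. Once this distance is below $Q^{-2}/4$, the bound on $\sigma_{\min}(\hat M)$ forces different columns to select different lines. Taking $\eta_1=\eta I^{-C'}$ with $C'$ large gives $\mathrm{err}(\hat M,M)\le\eta$.

The following theorem combines Sections V-B and V-C.

**Theorem V.2.** *Fix $P\ge2$. There are $C=C(P)$ and an absolute constant $c>0$ such that the following holds for the model of Sections II-A and V-A, for all sufficiently large $I$, all $P<L\le I$ and all $1\le n\le I/10$.*

*(i) We have*
$$K^*(I^{-C})\ \ge\ \sigma^2I^{-C}\exp\Big(\frac{cP^2I}{nL^2}\Big).$$

*(ii) If $nL^2\ge CI\log^4I$, $L\ge C\log^3I$ and $n\ge P-1$, then for every $0<\eta<1$,*
$$K^*(\eta)\ \le\ I^C(1+\sigma^2)^2\,\eta^{-2}\log^2(2/\eta).$$

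For example, take $P=2$, $L=3$ and $R=I-2$, as in Table II of [1]. At any fixed noise level, the required record length grows exponentially with the size of the array.

### D. Deconvolution alone is unstable at high load

The first step of the method in [1] determines $\mathrm{span}(m_1,\dots,m_R)\subset\mathcal P$ without using the rank constraint. Apply Proposition III.1 to $M$ with $d=IL-R\ge IL/2$. Then $\dim\mathcal K>R$, so $\mathcal K$ contains an $h$ that is orthogonal to this span and has norm $1/(2Q\sqrt L)$.

Add $h$ to the first column of $M$, and repeat the argument leading to (17) with $T=I_R+M^\dagger h\,[1,0,\dots,0]$. The spectrum $TT^H$ is admissible because $|M^\dagger h|\le1/2$ on $\mathbb T$. This gives the following.

**Proposition V.3.** *Assume (4). With probability at least $0.98$ there is a channel $M'$ with $L$ taps, not necessarily of low rank, with two properties:*

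- *Its first column is at distance at least $I^{-C}$ from $\mathrm{span}(m_1,\dots,m_R)$.*
- *For suitable admissible spectra, the laws of the records produced by $M$ and $M'$ have Kullback–Leibler divergence at most $K\sigma^{-2}I^Ce^{-cI/n}$.*

This bound does not improve with $L$. Table I compares the resulting requirements.

**TABLE I.** Spare sensors for inverse polynomial accuracy from a record of polynomial length, under (4) and with $\sigma=1$. The constants $c$ depend on the degree of the polynomial.

| Task | Number of spare sensors | Result |
|---|---|---|
| Deconvolution without the rank constraint | $n\ge cI/\log I$ is necessary | Proposition V.3 |
| Separation by any method | $n\ge cI/(L^2\log I)$ is necessary | Theorem V.2(i) |
| Joint separation, for $L\ge C\log^3I$ | $n\ge\max(P-1,\ CI\log^4I/L^2)$ is sufficient | Theorem V.2(ii) |

## VI. Conclusion

We have measured how much diversity channel memory supplies in the presence of noise. For Gaussian coherent channels of fixed rank, with $C\log^3I\le L\le I$ and $P-1\le n\le I/10$, the number of spare sensors needed for stable separation is $I/L^2$ up to logarithmic factors. Reaching this limit requires the rank constraint to take part in the deconvolution.

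Three limitations remain. The necessary and the sufficient conditions on $nL^2$ differ by a factor of order $\log^5I$. The stability theorem covers only coherent channels with Gaussian factors, although Proposition III.1 allows any array structure. Finally, the estimator solves a nonconvex problem, and we do not know whether the limit can be reached in polynomial time.

## References

[1] M. Sørensen, F. Van Eeghem, and L. De Lathauwer, "Blind multichannel deconvolution and convolutive extensions of canonical polyadic and block term decompositions," *IEEE Trans. Signal Process.*, vol. 65, no. 15, pp. 4132–4145, 2017.

[2] E. Moulines, P. Duhamel, J.-F. Cardoso, and S. Mayrargue, "Subspace methods for the blind identification of multichannel FIR filters," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[3] K. Abed-Meraim, P. Loubaton, and E. Moulines, "A subspace algorithm for certain blind identification problems," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

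[4] A.-J. van der Veen, S. Talwar, and A. Paulraj, "A subspace approach to blind space-time signal processing for wireless communication systems," *IEEE Trans. Signal Process.*, vol. 45, 1997.

[5] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," arXiv:1601.01173.

[6] K. Lee, N. Tian, and J. Romberg, "Fast and guaranteed blind multichannel deconvolution under a bilinear system model," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] A. P. Mullhaupt and K. S. Riedel, "Exponential condition number of solutions of the discrete Lyapunov equation," *IEEE Trans. Signal Process.*, vol. 52, 2004; arXiv:1803.04046.

[8] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205.

[9] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120.

[10] S. Sun, J. Li, and Y. Mo, "Finite sample analysis of MIMO systems identification," arXiv:2310.11790.

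[11] C. Beltrán, P. Breiding, and N. Vannieuwenhoven, "Pencil-based algorithms for tensor rank decomposition are not stable," *SIAM J. Matrix Anal. Appl.*, vol. 40, 2019.

[12] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[13] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[14] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

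[18] J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava, "Gaussian regularization of the pseudospectrum and Davies' conjecture," *Comm. Pure Appl. Math.*, vol. 74, 2021.

[19] A. Edelman and E. Kostlan, "How many zeros of a random polynomial are real?" *Bull. Amer. Math. Soc.*, vol. 32, 1995.
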